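# The Optimal Cost of Adaptive Search for Sparse Multi-Class Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive search for sparse targets of unequal importance has so far been measured against oracles that know the scene. This paper bounds the cost of the best policy that has to learn it. At high signal-to-noise ratio (SNR), and with many targets, we determine the optimal cost together with the exact leading term of its excess over an oracle that knows the amplitudes. The result is uniform in the sparsity level and covers policies with any number of stages. For $N$ locations, target frequency $p$ and SNR $r$, the best gain over uniform sensing has order $\min\{N,1/p,\sqrt r\}$. The oracle that knows the classes cannot be approached in large scenes unless all targets are equally important. Two further results hold for all priors and importance weights. An explicit lower bound is shown to be within 3 dB of the optimum in effective SNR for large scenes, and a single greedy local sensor is shown to be within 1.25 dB.

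## I. Introduction

This paper studies how well a fixed sensing budget can be spent on a scene in which a few locations hold targets and some targets matter more than others. A sensor can use early measurements to decide where to look next. Those measurements are paid for from the same budget, so the gain from adaptation depends on the price of finding the targets.

Bashan, Raich and Hero [2] and Wei and Hero [3] developed allocation policies for one target class. Newstadt, Mu, Wei, How and Hero [1] (see also [5]) introduced several classes with importance weights. Their main bound [1, Prop. 3] concerns an oracle that knows every location and class, and it assumes equal prior variances and a minimum budget. Implementable policies are compared with this oracle by simulation, and bounds for them are left open.

The closest earlier analysis is by Wei and Hero [4]. For one target class they bound the cost of two-stage sensing from above. They deduce a rate of convergence to the oracle at fixed sparsity, and a gain growing at least as $\sqrt r$ at vanishing sparsity. They ask for limits on adaptive sensing that are stronger than the oracle bound. The converses in [6], [7] address worst-case detection, support recovery and unweighted estimation, and do not determine the Bayesian cost considered here.

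Our main result, Proposition 2, gives such a limit for any number of classes and stages, together with a policy that matches it, constant included. The constant is the value of one parameter-free stopping problem. Proposition 3 gives the order of the gain for every scene size. Proposition 4 replaces the oracle bound at arbitrary SNR by an explicit bound that is tight to 3 dB. Proposition 5 is a guarantee for the local adaptive policy of [1]. None of these results needs the two assumptions of [1].

Several ingredients are borrowed. Square-root allocation comes from [2], and its analysis through Bhattacharyya coefficients from [4]. Pricing the budget with a multiplier appears in [8]. Our threshold rules are of the type introduced by Bickel and Yahav [9], and the coupling behind Proposition 5 is related to the ski-rental arguments for a single stopping problem in [10].

Section II describes the model and Section III states the bounds. Section IV presents the policies and Section V concludes. The longer proofs are in the appendices.

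## II. Model

We use the model of [1], with effort scaled so that the noise variance is one. There are $N$ independent locations and finitely many classes. Location $i$ has class $C_i=c$ with probability $p_c>0$. Class 1 is empty, with amplitude $X_i=0$ and importance $h(1)=0$. A target of class $c>1$ has importance $h(c)>0$, and its amplitude has the $\mathcal N(\mu_c,\sigma_c^2)$ density $\phi_c$. Put
$$p=1-p_1,\quad q_c=p_c/p,\quad c_0=\max_{c>1}\sigma_c^{-2},\quad h_{\min}=\min_{c>1}h(c),\quad R_{\max}=\max_{c>1}h(c)\sigma_c^2 .$$
We call $(q_c,h(c),\mu_c,\sigma_c)_{c>1}$ the *target model*. Unless stated otherwise, constants in $O$, $\lesssim$ and $\asymp$ depend only on it.

Spending effort $\lambda$ at location $i$ returns $X_i$ plus independent Gaussian noise of variance $1/\lambda$. A policy has finitely many stages, and the efforts in each stage may depend on all earlier observations. The total efforts $\lambda_i$ satisfy $\sum_i\lambda_i\le\Lambda$ for every outcome. The SNR is $r=\Lambda/N$. We call $r+c_0$, which includes the prior precision, the *effective SNR*.

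### A. Objective function

The importance-weighted squared error of [1, Prop. 1] can be written as
$$J(\lambda)=\mathbb E\sum_{i:\,C_i>1}\frac{h(C_i)}{\sigma_{C_i}^{-2}+\lambda_i}.\tag{1}$$
Let $J^*=J^*(\Lambda)$ be its infimum over all policies and all numbers of stages. The optimal gain is $G^*=J^u/J^*$, where $J^u=N\sum_{c>1}p_ch(c)/(\sigma_c^{-2}+r)$ is the cost of uniform sensing.

### B. Policies as stopping times

Let $\xi_i(t)=X_it+W_i(t)$, where the $W_i$ are independent Brownian motions. A measurement of effort $\lambda$ can be realized as the next increment of $\xi_i$ of length $\lambda$, divided by $\lambda$. By the strong Markov property this reproduces the model, and it places all policies on one probability space.

Between measurement times the path is a Brownian bridge whose law does not involve $(C_i,X_i)$, so a randomized policy can simulate it. We may therefore let a policy see each path up to the effort spent so far. Randomization does not change $J^*$, because the cost is an average over the random seed.

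Let $p_i^{(c)}(t)$ be the posterior probability of class $c$ given $\xi_i$ on $[0,t]$, and define
$$z_i(t)=\sum_{c>1}p_i^{(c)}(t)h(c),\quad R_i(t)=\sum_{c>1}\frac{p_i^{(c)}(t)h(c)}{\sigma_c^{-2}+t},\quad \gamma_i(t)=\sum_{c>1}\frac{p_i^{(c)}(t)h(c)}{(\sigma_c^{-2}+t)^2}.\tag{2}$$
Let $\mathcal G_i(t)$ be generated by $\xi_i$ on $[0,t]$, the entire paths of the other locations, and the seed.

**Lemma 1.** For every policy, $\lambda_i$ is a $\mathcal G_i$-stopping time, and the collected data are $\mathcal G_i(\lambda_i)$-measurable. For every bounded $\mathcal G_i$-stopping time $\tau$, we have $\Pr(C_i=c\mid\mathcal G_i(\tau))=p_i^{(c)}(\tau)$.

*Proof.* Given $\mathcal G_i(t)$, one can run the policy until it either ends or requests $\xi_i$ beyond $t$. This proves the first claim. Since locations are independent, $\Pr(C_i=c\mid\mathcal G_i(t))=p_i^{(c)}(t)$. This is a bounded continuous martingale, and optional stopping gives the second claim. ∎

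## III. Performance bounds

Let $m_1=\sum_{c>1}q_c\sqrt{h(c)}$ and $m_2=\sum_{c>1}q_ch(c)$, and let $n\sim\mathrm{Binomial}(N,p)$ be the number of targets. Under the assumptions of [1], the cost of the full oracle and its lower bound in [1, Prop. 3] are
$$\mathbb E\,\frac{nm_2+n(n-1)m_1^2}{\Lambda+nc_0}\ \ge\ L^o:=\frac{Np\,(m_2+(Np-1)m_1^2)}{\Lambda+Npc_0}.\tag{3}$$

### A. Amplitude oracle policy

Measurements depend on the class only through the amplitude. An oracle that knows only the amplitudes is therefore a closer benchmark. Define
$$f=\sum_{c>1}q_c\phi_c,\qquad w=\sum_{c>1}q_ch(c)\phi_c,\qquad m_a=\int\sqrt{f(x)w(x)}\,dx .$$
Let $H_i=\mathbb E[h(C_i)\mid X_i]$. This equals $w(X_i)/f(X_i)$ at a target and zero elsewhere. Put $S=\sum_i\sqrt{H_i}$.

**Proposition 1.** For all parameter values,
$$J^*\ge\mathbb E\,\frac{nm_2+n(n-1)m_a^2}{\Lambda+nc_0}.$$
Moreover, $m_a>m_1$ unless $h$ is constant on the target classes, in which case $m_a=m_1$.

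*Proof.* Given the amplitudes, the classes are independent of the paths. Hence
$$J(\lambda)\ge\mathbb E\sum_i H_i/b_i,\qquad b_i:=c_0+\lambda_i.\tag{4}$$
By Cauchy–Schwarz over the targets, the sum is at least $S^2/(\Lambda+nc_0)$. Also $\mathbb E[S^2\mid n]=nm_2+n(n-1)m_a^2$. The comparison of $m_a$ with $m_1$ is conditional Jensen's inequality. It is strict for nonconstant $h$, because every target class has positive probability given any nonzero amplitude. ∎

Allocating in proportion to $\sqrt{H_i}$ shows that the cost of this oracle is, up to a factor $1+O(1/r)$,
$$J^a:=\frac{\mathbb ES^2}{\Lambda}=\frac{Np\,(m_2+(N-1)p\,m_a^2)}{\Lambda}.\tag{5}$$

### B. Optimal policy at high SNR

The gap between $J^*$ and $J^a$ comes from targets with amplitudes near zero. These cannot be given effort without also giving effort to empty locations.

To quantify this, let $\mathbb E_x$ denote expectation for a Brownian motion $\xi$ with drift $x$. For a stopping time $\tau$ with values in $[0,\infty]$, define
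$$I(\tau)=\int_{-\infty}^{\infty}\mathbb E_x[1/\tau]\,dx,\qquad \kappa=\inf\{I(\tau):\mathbb E_0\tau=1\}.\tag{6}$$
Let $\tau_s$ be $s$ times the value of $\tau$ on the path $\xi(s\,\cdot)/\sqrt s$. Brownian scaling gives $\mathbb E_0\tau_s=s\,\mathbb E_0\tau$ and $\mathbb E_x[1/\tau_s]=s^{-1}\mathbb E_{x\sqrt s}[1/\tau]$. Thus $I(\tau_s)=s^{-3/2}I(\tau)$.

**Lemma 2.** We have $3.16<\kappa<5.97$. There is a function $\psi$, with $\psi(K)\to0$ as $K\to\infty$, such that for all $s,\delta>0$ and all stopping times $\tau$,
$$\int_{-\delta}^{\delta}\mathbb E_x[1/\tau]\,dx\ \ge\ \kappa s^{-3/2}\Big(\frac52-\frac{3\,\mathbb E_0\tau}{2s}-\psi(\delta\sqrt s)\Big).\tag{7}$$

*Proof.* See Appendix A. ∎

Define
$$\alpha=p^2m_a^2,\qquad \beta=\kappa\,w(0)\,p\,p_1^{3/2},\qquad F=\min_{0<u<r}\Big\{\frac{\alpha u}{r(r-u)}+\frac{\beta}{u^{3/2}}\Big\}.\tag{8}$$
Here $Nu$ represents the effort spent on empty locations. The first term is the resulting loss at the targets that are found. The second is the loss at the targets that are abandoned.

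**Proposition 2 (main result).** Fix the target model and $p_{\max}<1$. Along any sequence with $r\to\infty$, $Np\to\infty$ and $p\le p_{\max}$,
$$J^*=J^a+(1+o(1))\,NF.\tag{9}$$
For every $\epsilon'>0$, a cost of at most $J^a+(1+\epsilon'+o(1))NF$ is attained with a number of stages that does not depend on $N$, $p$ or $r$.

*Proof.* Appendix B proves the lower bound. Appendix C proves that the policy of Section IV-A attains it. ∎

No relation between the rates of $N$, $p$ and $r$ is required beyond those stated. Up to constant factors, the conditions on $N$ and $p$ can also be dropped.

**Proposition 3.** Uniformly over $N\ge1$, $0<p<1$ and $r\ge1$,
$$G^*\asymp\min\{N,\ 1/p,\ \sqrt r\}.$$

*Proof.* See Appendix D. ∎

### C. A bound at arbitrary SNR

Let $\phi_{c,t}$ be the $\mathcal N(\mu_c,\sigma_c^2+1/t)$ density, with $\mu_1=\sigma_1=0$. Define
$$D(\theta)=\int_0^\infty\!\!\int_{-\infty}^{\infty}\min\Big\{\sum_{c>1}\frac{p_ch(c)\phi_{c,t}(y)}{(\sigma_c^{-2}+t)^2},\ \theta\sum_{c\ge1}p_c\phi_{c,t}(y)\Big\}\,dy\,dt,$$
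and let $\ell(r)=\sup_{\theta\ge0}\{D(\theta)-\theta r\}$. This is a concave maximization in one variable and involves no optimization over policies.

**Proposition 4.** For all parameter values,
$$J^*(Nr)\ \ge\ N\ell(r)\ \ge\ \frac{(Np\,m_a)^2}{\Lambda+Npc_0}.\tag{10}$$
Conversely, for every prior, every $h$ and every $r>0$,
$$\limsup_{N\to\infty}\ \frac1N J^*\big(N(2r+c_0)\big)\le\ell(r).\tag{11}$$

*Proof.* See Appendix E. ∎

Thus the cost $N\ell(r)$ is achievable in large scenes once the effective SNR is doubled.

### D. Comparisons of bounds

In the regime of Proposition 2, $J^u\sim Npm_2/r$. Substituting $u=ry$ in (8) gives
$$\frac{m_2}{G^*}\sim\min_{0<y<1}\Big\{\frac{p\,m_a^2}{1-y}+\frac{\kappa\,w(0)\,p_1^{3/2}}{\sqrt r\;y^{3/2}}\Big\}.$$
The oracle bound (3) gives only $G^*\le(1+o(1))\,m_2/(pm_1^2)$. The true gain has a transition at $r\asymp p^{-2}$.

If $p^2r\to\infty$, then
$$G^*\sim\frac{m_2}{p\,m_a^2},\qquad \frac{J^*}{J^a}-1\sim\frac53\Big(\frac{3\kappa\,w(0)\,p_1^{3/2}}{2m_a^2}\Big)^{2/5}(p^2r)^{-1/5}.$$
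In particular $J^*/L^o\to m_a^2/m_1^2$, which exceeds one whenever the importances differ.

If $p^2r\to0$, then
$$G^*\sim\frac{m_2}{\kappa\,w(0)}\sqrt r .$$
Further sparsity now brings no benefit. Moreover $J^*(K\Lambda)/L^o\to\infty$ for every fixed $K$, so the oracle bound has no counterpart of (11).

For one target class, the orders $r^{-1/5}$ at fixed $p$ and $\sqrt r$ as $p\to0$ are achievable by [4]. Proposition 2 shows that no number of stages improves them. It also improves the guaranteed constant. As $p\to0$ and then $r\to\infty$, [4, (20) and (30)] guarantee a gain of $3^{-3/2}\approx0.19$ times $\sigma e^{\mu^2/(2\sigma^2)}\sqrt r$. The optimal coefficient is $\sqrt{2\pi}/\kappa>0.41$.

The factor of the gain attributed to importance also changes. In [1] it is $m_2/m_1^2$, which is unbounded as $h$ and $q$ vary. The attainable factor above the transition is $m_2/m_a^2$. Since $m_a/\sqrt{m_2}$ is the Bhattacharyya coefficient of two mixtures of the $\phi_c$, joint concavity gives $m_a/\sqrt{m_2}\ge\min_{c,d>1}\int\sqrt{\phi_c\phi_d}$. For a common variance $\sigma^2$ this yields
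$$m_2/m_a^2\le\exp\Big(\max_{c,d>1}\frac{(\mu_c-\mu_d)^2}{4\sigma^2}\Big)\qquad\text{for all }h\text{ and }q .$$

These conclusions do not conflict with the near-oracle simulations in [1]. There the target means lie at least six standard deviations from zero and from each other, so $w(0)$ is tiny and $m_a$ is close to $m_1$. For such scenes at moderate SNR, Propositions 4 and 5 are the relevant statements.

## IV. Search policies

### A. Screening policy

Fix $\epsilon\in(0,1/4)$. Choose a stopping time $\hat\tau$ with values in a grid $\{\eta,2\eta,\dots\}\cup\{\infty\}$ such that $\mathbb E_0\hat\tau=1$ and $I(\hat\tau)\le\kappa+\epsilon$. One is obtained by rounding up a near-minimizer of (6) and rescaling. Fix a grid point $M\ge1$. With $u$ the minimizer in (8), set
$$s=(1-2\epsilon)u/p_1,\qquad t_*=Ms,\qquad k_0=2t_*/\sqrt{h_{\min}} .$$

1. Observe all locations in parallel, in steps of effort $\eta s$. Location $i$ is observed until $\tau_i=\min\{\hat\tau_s(\xi_i),t_*\}$. If a step would exceed the budget, terminate.
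2. Call $i$ *retained* if $\hat\tau_s(\xi_i)>t_*$. Put $\zeta_i=\sqrt{z_i(t_*)}$ if $i$ is retained and $\zeta_i=0$ otherwise. Put $U_i=(\tau_i-k_0\zeta_i)^+$, $U=\sum_iU_i$ and $Z=\sum_i\zeta_i$.
3. If $Z>0$ and the event $\mathcal A=\{U+k_0Z\le(1-\epsilon)\Lambda\}$ holds, set $k=(\Lambda-U)/Z$ and raise the total effort at each location to $\max\{\tau_i,k\zeta_i\}$.

Step 3 respects the budget. Indeed $k\ge k_0$, so $\max\{\tau_i,k\zeta_i\}\le k\zeta_i+U_i$, and these bounds sum to $\Lambda$. There are at most $M/\eta+1$ stages.

### B. Local adaptive (LA) policy

Suppose a single sensor spends a budget $\Lambda'$ in $T$ steps of size $\eta=\Lambda'/T$. At each step it visits a location with the largest current index $g_i(\lambda_i)$, where
$$g_i(t)=\frac{R_i(t)}{c_0+t+\eta}.$$
For equal prior variances this is exactly the LA policy of [1] with one sensor. Denote its cost by $J^{la}_T(\Lambda')$.

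**Proposition 5.** For all parameter values, including every $N$ and $\Lambda$,
$$\limsup_{T\to\infty}J^{la}_T\Big(\frac{4\Lambda+Nc_0}{3}\Big)\le J^*(\Lambda)+R_{\max},\tag{12}$$
$$\limsup_{T\to\infty}J^{la}_T\Big(\frac{7\Lambda+Nc_0}{3}\Big)\le J^*(\Lambda).\tag{13}$$

*Proof.* See Appendix F. ∎

In (12) the effective SNR is multiplied by $4/3$, or 1.25 dB. The term $R_{\max}$ is the cost of at most one location, whereas $J^*$ grows linearly in $N$ at fixed $p$ and $r$. In (13) the factor is at most $7/3$ and there is no additive term.

## V. Conclusion

Two effects separate the best adaptive policy from the full oracle. Classes can be learned only through amplitudes, which replaces $m_1$ by $m_a$. Weak targets resemble empty locations, which adds the term $NF$ and limits the gain to order $\sqrt r$. At high SNR and with many targets, these effects account for the entire gap to leading order.

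We have bounded $\kappa$ but have not found a closed form for it. It also remains open to find the exact analogue of (9) when $Np$ is bounded, and to decide whether the factors $2$, $4/3$ and $7/3$ can be lowered.

## Appendix A: Proof of Lemma 2

The stopping time $\chi=\exp(\xi(1)^2/4)\ge1$ has $\mathbb E_0\chi=\sqrt2$ and $I(\chi)=\int e^{-y^2/4}dy=2\sqrt\pi$. Rescaling gives $\kappa\le2^{7/4}\sqrt\pi<5.97$.

For the lower bound, let $L_t=\int e^{x\xi(t)-x^2t/2}dx=\sqrt{2\pi/t}\,e^{\xi(t)^2/(2t)}$. Write $1/\tau=\int_0^\infty 1\{\tau\le t\}t^{-2}dt$ and change measure at each $t$. This gives
$$\mathbb E_0\tau+I(\tau)=\int_0^\infty\mathbb E_0\big[1\{\tau>t\}+1\{\tau\le t\}L_t/t^2\big]dt\ \ge\ \int_0^\infty\mathbb E_0\min\{1,L_t/t^2\}\,dt .$$
Since $\int_0^\infty\min\{1,At^{-5/2}\}dt=\frac53A^{2/5}$ and $\xi(t)/\sqrt t$ is standard normal, the right side equals $(5/3)^{3/2}(2\pi)^{1/5}$. Apply this to $\tau_s$, where $\mathbb E_0\tau=1$. The minimum over $s$ of the left side is $\frac53(3I(\tau)/2)^{2/5}$. Hence $\kappa\ge\frac23(5/3)^{5/4}\sqrt{2\pi}>3.16$.

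By scaling, it suffices to prove (7) for $s=1$ and $\delta=K$, and we may assume $\mathbb E_0\tau<\infty$. For $v>0$, apply the definition of $\kappa$ to the stopping time $\max\{\tau,\chi_v\}$:
$$\int_{|x|\le K}\mathbb E_x[1/\tau]\,dx+\int_{|x|>K}\mathbb E_x[1/\chi_v]\,dx\ \ge\ \kappa\,(\mathbb E_0\tau+\sqrt2\,v)^{-3/2}.$$
Using $y^{-3/2}\ge\frac52-\frac32y$, we obtain (7) with
$$\psi(K)=\inf_{v>0}\Big\{\frac{3v}{\sqrt2}+\frac1\kappa\int_{|x|>K}\mathbb E_x[1/\chi_v]\,dx\Big\}.$$
Since $I(\chi_v)<\infty$ for each $v$, we have $\psi(K)\to0$. ∎

## Appendix B: Lower bound in Proposition 2

In Appendices B and C, implied constants may also depend on $p_{\max}$.

**Properties of $F$.** The minimizer $u$ in (8) satisfies
$$\theta:=\frac{\alpha}{(r-u)^2}=\frac32\beta u^{-5/2}.\tag{14}$$
Since $\beta/\alpha\gtrsim1$, either $u\ge r/2$ or $u^{5/2}\gtrsim r^2$. The first term of $F$ is at most $\theta u$, and the second equals $\frac23\theta u$. Therefore
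$$u\gtrsim r^{4/5},\qquad F\asymp\theta u\gtrsim\frac{\alpha}{r}\,r^{-1/5},\qquad pm_a\le r\sqrt\theta,\qquad \sqrt p\,u^{-1/4}\asymp u\sqrt\theta .\tag{15}$$
The substitution $u=ry$ shows that multiplying $\alpha,\beta,r$ by factors $1+o(1)$ multiplies $F$ by $1+o(1)$. Also $J^a\sim N\alpha/r$, because $Np\to\infty$.

**Setup.** Fix a policy. All error terms below are uniform over policies. Put
$$\delta=r^{-1/3},\quad w_\delta=\min_{|x|\le\delta}w(x),\quad S_\delta=\sum_i\sqrt{H_i}\,1\{|X_i|>\delta\},\quad V=\sum_{i:\,C_i=1}b_i .$$
Define the perturbed parameters
$$r'=r+c_0,\qquad \alpha'=\big(1-\sqrt\delta-(Np)^{-1/4}\big)^2\alpha,\qquad\beta'=\beta\,w_\delta/w(0),$$
and let $F',u',\theta'$ be the corresponding quantities in (8) and (14). Then $F'\sim F$ and $u'\gtrsim r^{4/5}$.

Let $\mathcal E=\{S_\delta^2\ge N^2\alpha'\}$. Let $\mathcal E_i$ be the same event with term $i$ omitted from $S_\delta$. That sum has mean $(N-1)pm_a(1-O(\delta))$ and variance at most $Npm_2$, so $\Pr(\mathcal E_i)\to1$ by Chebyshev's inequality. We split the sum in (4) into two parts.

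**Targets with $|X_i|>\delta$.** Their $b_i$ sum to at most $Nr'-V$. By Cauchy–Schwarz they contribute at least
$$\frac{S_\delta^2}{Nr'-V}=\frac{S_\delta^2}{Nr'}+\frac{S_\delta^2\,V}{Nr'(Nr'-V)},$$
with all terms read as zero if $S_\delta=0$. The first term has mean $(1-O(\delta))J^a$, which is $J^a-o(NF)$ by (15).

The second term is nonnegative. On $\mathcal E$, replace $S_\delta^2$ by $N^2\alpha'$ and use the tangent to this convex function of $V$ at $V=Nu'$. The term is then at least
$$N\Big(\frac{\alpha'u'}{r'(r'-u')}-\theta'u'\Big)+\theta'V .$$
The bracket is negative, so the expected contribution of these targets is at least
$$J^a-o(NF)+N\Big(\frac{\alpha'u'}{r'(r'-u')}-\theta'u'\Big)+\theta'\,\mathbb E[V1_{\mathcal E}].\tag{16}$$

**Targets with $|X_i|\le\delta$.** Condition on the seed and on the classes, amplitudes and paths of all locations other than $i$. This determines $\mathcal E_i$ and makes $b_i$ a stopping time of $\xi_i$. The conditional contribution of location $i$ is $p\int_{-\delta}^{\delta}w(x)\,\mathbb E_x[1/b_i]\,dx$.

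Apply (7) with $s=u'/p_1$, noting that $\delta\sqrt s\to\infty$. The conditional contribution is at least
$$1_{\mathcal E_i}\Big[\big(\tfrac52-o(1)\big)\beta'u'^{-3/2}-\theta'p_1\mathbb E_0b_i\Big].$$
When $C_i=1$, the events $\mathcal E_i$ and $\mathcal E$ coincide. Hence $\sum_ip_1\mathbb E[1_{\mathcal E_i}\mathbb E_0b_i]=\mathbb E[V1_{\mathcal E}]$, and the expected contribution of these targets is at least
$$\big(\tfrac52-o(1)\big)N\beta'u'^{-3/2}-\theta'\,\mathbb E[V1_{\mathcal E}].\tag{17}$$

Add (16) and (17). The terms in $V$ cancel, and $\theta'u'=\frac32\beta'u'^{-3/2}$. What remains is $J(\lambda)\ge J^a+(1-o(1))NF$. ∎

## Appendix C: Upper bound in Proposition 2

**Lemma 3.** Uniformly over $0<p<1$ and $t\ge1/2$,
$$\mathbb E\sqrt{z_i(t)}\le pm_a+O(\sqrt p\,t^{-1/4}),\qquad \Pr\big(C_i>1,\ z_i(t)<h_{\min}/4\big)=O(t^{-1/4}).$$

*Proof.* Let $g=\phi_{1,t}$, $f_t=f*g$ and $w_t=w*g$. The sufficient statistic $\xi_i(t)/t$ has density $p_1g+pf_t$, and $z_i(t)$ is the value of $pw_t/(p_1g+pf_t)$ at that statistic. Thus
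$$\mathbb E\sqrt{z_i(t)}\le\sqrt p\int\sqrt{w_tg}+p\int\sqrt{w_tf_t}.$$
The first integral is $O(t^{-1/4})$, since $w_t\le\|w\|_\infty$ and $\int\sqrt g=(8\pi/t)^{1/4}$. For the second, note that $\|f_t-f\|_1\le\|f''\|_1/(2t)$, and likewise for $w$. By Cauchy–Schwarz and $(\sqrt a-\sqrt b)^2\le|a-b|$,
$$\int\sqrt{w_tf_t}\le m_a+\|w_t-w\|_1^{1/2}+\sqrt{m_2}\,\|f_t-f\|_1^{1/2}=m_a+O(t^{-1/2}).$$
Finally, $z_i(t)<h_{\min}/4$ forces $pf_t\le p_1g$ at the observed point. The stated probability is therefore at most $\int\min\{f_t,g\}\le\int\sqrt{f_tg}=O(t^{-1/4})$. ∎

Consider the screening policy with $\epsilon$, $\hat\tau$ and $M$ fixed. Terms $o(\cdot)$ may depend on these choices, but constants in $O(\cdot)$ do not. Regard $\tau_i,\zeta_i,U_i$ as functions of the paths, defined even if the policy terminates early. They are then i.i.d. over $i$. On $\mathcal A$ there is no early termination, because $\tau_i\le U_i+k_0\zeta_i$.

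On $\mathcal A$, a retained location receives effort at least $k\zeta_i$. By Lemma 1 its conditional cost given $\mathcal G_i(\tau_i)$ is at most $\zeta_i^2/(k\zeta_i)$. Every other location receives $\hat\tau_s(\xi_i)$. Hence
$$J\le NR_{\max}\Pr(\mathcal A^c)+Np\int w(x)\,\mathbb E_x[1/\hat\tau_s]\,dx+\mathbb E\Big[1_{\mathcal A}\frac{Z^2}{\Lambda-U}\Big].\tag{18}$$

**The size of $U$.** We have $U_i\le\tau_i\le t_*$, and $U_i=0$ unless $i$ is not retained or $z_i(t_*)<h_{\min}/4$. By Markov's inequality,
$$\Pr(C_i>1,\ i\text{ not retained})\le\|f\|_\infty\,t_*\,I(\hat\tau_s)=O(Ms^{-1/2})\to0 .$$
Together with Lemma 3 this gives
$$\mathbb EU_i\le p_1s+o(t_*)=(1-2\epsilon+o(1))u.\tag{19}$$
Since $\operatorname{Var}U\le Nt_*^2$ and $N\to\infty$, the event $\mathcal B=\{U\le(1-\epsilon)Nu\}$ has probability tending to one.

**First term of (18).** The variables $U_i+k_0\zeta_i$ are bounded by $M'u$, where $M'=O(M)$ is fixed. If $M'u\le(1-\epsilon)r$, then $\mathcal A$ always holds.

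Along the remaining part of the sequence, $u/r$ is bounded away from zero. By (14), $p\sqrt r$ is then bounded, so $\mathbb E\zeta_i\le\sqrt{pm_2}\to0$. By (19), $\mathbb E[U_i+k_0\zeta_i]\le(1-2\epsilon+o(1))r$. Hoeffding's inequality now shows that $\Pr(\mathcal A^c)$ is exponentially small in $N$. Since $p\ge1/N$ and $p\sqrt r$ is bounded, $F\ge\beta r^{-3/2}$ is at least a constant times $N^{-4}$. In both cases the first term is $o(NF)$.

**Second term.** The function $w$ is bounded and continuous. By scaling and dominated convergence, this term equals
$$Np\,s^{-3/2}\int w(x/\sqrt s)\,\mathbb E_x[1/\hat\tau]\,dx\ \le\ \frac{1+\epsilon/\kappa+o(1)}{(1-2\epsilon)^{3/2}}\,N\beta u^{-3/2}.$$

**Third term.** By Lemma 3 and (15), $\mathbb E\zeta_i\le pm_a+e$ with $e=O(M^{-1/4}u\sqrt\theta)$. Also $\mathbb E\zeta_i^2\le pm_2$. Using (5) and (15),
$$\frac{\mathbb EZ^2}{\Lambda}\le J^a+\frac Nr(2pm_ae+e^2)=J^a+O(M^{-1/4})NF .$$
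Write
$$\frac{Z^2}{\Lambda-U}=\frac{Z^2}{\Lambda}+\frac{Z^2}{\Lambda}\cdot\frac{U}{\Lambda-U}.$$
On $\mathcal B$, the ratio $U/(\Lambda-U)$ is at most $\min\{u/(r-u),1/\epsilon\}$. The last product therefore contributes at most $J^au/(r-u)+O(M^{-1/4}/\epsilon)NF$ on that event.

On $\mathcal A\setminus\mathcal B$, the ratio is at most $t_*/(\epsilon r)$. Moreover,
$$\mathbb E[Z^21_{\mathcal B^c}]\le2\operatorname{Var}Z+2(\mathbb EZ)^2\Pr(\mathcal B^c)=o(N^2r^2\theta).$$
Here we used $\operatorname{Var}Z\le Npm_2=o(N^2p^2)$ and $pm_a+e=O(r\sqrt\theta)$. This event contributes $o(N\theta t_*)=o(NF)$.

Since $J^a\sim N\alpha/r$, the third term is at most
$$J^a+\frac{N\alpha u}{r(r-u)}+\big(O(M^{-1/4}/\epsilon)+o(1)\big)NF .$$

Combining the three terms gives
$$\limsup\frac{J-J^a}{NF}\le\frac{1+\epsilon/\kappa}{(1-2\epsilon)^{3/2}}+O(M^{-1/4}/\epsilon).$$
Choosing $\epsilon$ small and then $M$ large proves the upper bound and the claim about the number of stages. ∎

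## Appendix D: Proof of Proposition 3

Since $J^u\asymp Np/r$, we must show that $J^*\asymp(Np/r)(1/N+p+r^{-1/2})$.

For the upper bound, spend $r/2$ at every location. Then divide the other half of the budget in proportion to $\sqrt{z_i(r/2)}$. By Lemma 3 the cost is at most
$$\frac2\Lambda\,\mathbb E\Big(\sum_i\sqrt{z_i(r/2)}\Big)^2\lesssim\frac{Np+N^2p^2+N^2p\,r^{-1/2}}{\Lambda}.$$

For the lower bound, Proposition 1 gives $J^*\gtrsim J^a\asymp(Np/r)(1/N+p)$. This suffices when $p>1/2$. If $p\le1/2$, the budget constraint gives $\sum_i\mathbb E[b_i\mid C_i=1]\le2N(r+c_0)$. Fix $K$ with $\psi(K)\le1/2$, and take $s=\max\{2(r+c_0),K^2\}$ and $\delta=K/\sqrt s\le1$. Applying (7) conditionally, as in Appendix B, yields
$$J(\lambda)\ge\tfrac12\,Np\,\kappa\,s^{-3/2}\min_{|x|\le1}w(x)\gtrsim Np\,r^{-3/2}.\qquad∎$$

## Appendix E: Proof of Proposition 4

By Bayes' rule, $D(\theta)=\int_0^\infty\mathbb E\min\{\gamma_i(t),\theta\}\,dt$. Write $1/(\sigma_c^{-2}+\lambda_i)=\int_{\lambda_i}^\infty(\sigma_c^{-2}+t)^{-2}dt$ in (1) and condition on $\mathcal G_i(t)$. This gives
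$$J(\lambda)+\theta\Lambda\ge\sum_i\int_0^\infty\mathbb E\big[\gamma_i(t)1\{\lambda_i\le t\}+\theta\,1\{\lambda_i>t\}\big]dt\ge ND(\theta),$$
which is the first inequality in (10).

Next, $\gamma_i(t)\ge\mathbb E[H_i\mid\mathcal G_i(t)]/(c_0+t)^2$. By Jensen's inequality,
$$D(\theta)\ge\mathbb E\int_0^\infty\min\Big\{\frac{H_i}{(c_0+t)^2},\theta\Big\}dt\ge2pm_a\sqrt\theta-p\,c_0\theta .$$
Maximizing over $\theta$ gives the second inequality.

To prove (11), consider one location and put $\bar b=r+c_0$. Let $j$ be the infimum of $\mathbb ER(\tau)$ over bounded stopping times with $c_0+\mathbb E\tau\le2\bar b$.

The left side of (11) is at most $j$. To see this, round such a time up to a grid of mesh $\eta$, and run it at the locations in turn until the budget ends. By the law of large numbers, the fraction of unfinished locations is asymptotically at most $\eta/(2r+c_0)$. Each costs at most $R_{\max}$, and $\eta$ is arbitrary.

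It remains to show that $j\le\ell(r)$. For $v>0$ let $\tau^v=\inf\{t:\gamma(t)\le v\}$, which is bounded, and put $b(v)=c_0+\mathbb E\tau^v$. Since $R(t)\le(c_0+t)\gamma(t)$, we have $\mathbb ER(\tau^v)\le v\,b(v)$.

Suppose $b(v)\le2\bar b$, and put $k=2\bar b/b(v)\ge1$. The stopping time $\tau'=k(c_0+\tau^v)-c_0$ is admissible in the definition of $j$. It satisfies $\sigma_c^{-2}+\tau'\ge k(\sigma_c^{-2}+\tau^v)$ for every $c>1$. Hence $j\le v\,b(v)^2/(2\bar b)$. It follows that for all $v$,
$$b(v)\ge\min\big\{2\bar b,\ \sqrt{2\bar bj/v}\big\}.$$

The set $\{t:\gamma(t)>v\}$ contains $[0,\tau^v)$, so $D(\theta)\ge\int_0^\theta\mathbb E\tau^v\,dv$. Taking $\theta=2j/\bar b$ gives
$$\ell(r)\ge\int_0^{2j/\bar b}\Big(\min\big\{2\bar b,\sqrt{2\bar bj/v}\big\}-\bar b\Big)dv=j.\qquad∎$$

## Appendix F: Proof of Proposition 5

Put $\Lambda_1=(4\Lambda+Nc_0)/3$. The LA budget is $\Lambda'=\Lambda_1$ in (12) and $\Lambda'=\Lambda_1+\Lambda$ in (13). Here $o(1)$ refers to $T\to\infty$ with everything else fixed.

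**Structure of the policy.** Let $\Theta_k$ be the smallest value that the maximum index has taken after $0,1,\dots,k$ steps. After step $k$, at most one location has index above $\Theta_k$, and it is the location just visited. This follows by induction: such a location is visited again at the next step, and only the visited index changes. Call it the *leader*. During consecutive steps at which a leader exists, the leader does not change and receives all the effort.

Let $\omega=\max_i\sup_{0\le t\le\Lambda'-\eta}|g_i(t+\eta)-g_i(t)|$. Each $R_i$ is bounded and continuous, so $\mathbb E\omega\to0$. Every index after step $k$ is at least $\Theta_k-\omega$. Indeed, a visited location had the maximum index just before its last visit, and an unvisited location has index $\Theta_0$.

**Comparison with another policy.** Let $\lambda$ be the LA allocation at a possibly data-dependent stopping step at which $\sum_i\lambda_i\ge\Lambda_1$. Let $\Theta$ be the value of $\Theta_k$ at that step. Let $\tilde\lambda$ be any policy with budget $\Lambda$, run on the same paths. Put
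$$b_i=c_0+\lambda_i,\qquad\tilde b_i=c_0+\tilde\lambda_i,\qquad\rho_i=(b_i/\tilde b_i)\,1\{\tilde\lambda_i\le\lambda_i\}.$$
Since $\sigma_c^{-2}\le c_0$, we have $1/(\sigma_c^{-2}+\tilde\lambda_i)\ge\rho_i/(\sigma_c^{-2}+\lambda_i)$. Both efforts are $\mathcal G_i$-stopping times, so $\rho_i$ is $\mathcal G_i(\lambda_i)$-measurable. Lemma 1 gives
$$J(\tilde\lambda)-J(\lambda)\ge\mathbb E\sum_iR_i(\lambda_i)(\rho_i-1).\tag{20}$$

We always have $b_i\rho_i\ge4(b_i-\tilde b_i)$. When $\tilde b_i\le b_i$ this is $(b_i-2\tilde b_i)^2\ge0$, and otherwise the right side is negative. Therefore
$$\sum_ib_i(\rho_i-1)\ge3(\Lambda_1+Nc_0)-4(\Lambda+Nc_0)=0.\tag{21}$$

Write $R_i(\lambda_i)=\Theta b_i+e_i$. For a location other than the leader, $|e_i|\le(c_0+\Lambda')\omega+\eta R_{\max}/c_0$. For the leader $i^*$, we have $0\le e_{i^*}\le R_{\max}$. Also $0\le\rho_i\le1+\Lambda'/c_0$. Thus (20) and (21) give
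$$J(\tilde\lambda)-J(\lambda)\ge\mathbb E\big[e_{i^*}(\rho_{i^*}-1)\,1\{\text{a leader exists}\}\big]-o(1),\tag{22}$$
uniformly in $\tilde\lambda$.

**Proof of (12).** Take $\lambda$ at step $T$. The expectation in (22) is at least $-R_{\max}$.

**Proof of (13).** Let $k_1=\lceil\Lambda_1/\eta\rceil$. Stop at the first step $k\ge k_1$ at which there is no leader, or at step $T$ if there is no such step. If a leader exists at the stopping step, it has received every step from $k_1$ to $T$. Its effort is then at least $(T-k_1+1)\eta>\Lambda\ge\tilde\lambda_{i^*}$. Hence $\rho_{i^*}\ge1$, and the expectation in (22) is nonnegative. Continuing the LA policy to step $T$ can only decrease (1). Taking the infimum over $\tilde\lambda$ completes both proofs. ∎
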